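# Noisy Permutation Channels with Nonuniform Reordering: Matching Bounds for Mallows Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *noisy permutation channel*, a codeword is corrupted by a discrete memoryless channel $W$ and shuffled uniformly at random. We allow the shuffle to have an arbitrary law. For strictly positive $W$ and any fixed error probability $\epsilon\in(0,1)$, we show that the logarithm of the largest code size equals $d=\mathsf{rank}(W)-1$ times the capacity of a Gaussian vector channel, up to an explicit remainder. We then show that this comparison is asymptotically sharp for *Mallows permutations*, in which each inversion has weight $e^{-1/L}$. Whenever the blocklength $n$ and the range $L$ both grow, at any relative speed,
$$\log M^*(n,\epsilon)\sim\frac d2\sum_{k\ge0}\big(\log\min\{n,L\}-2k\lambda\big)_+,$$
where $\lambda$ is $\pi$ times a ratio of elliptic integrals determined by $n/L$. This formula connects the known value $\frac d2\log n$ for uniform shuffling to the value $dn\log^2L/(8\pi^2L)$ for local reordering. If $L\le n^{1+o(1)}$, it also holds for matrices with zero entries, including the noiseless channel. For strictly positive $W$ and independent unimodal packet delays of scale $L$, we obtain a water-filling formula with an explicit error term. It gives the leading constant for Gaussian delays and the order of the rate for sums of geometric delays.

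## I. Introduction

The *noisy permutation channel* of Makur [1] consists of a discrete memoryless channel (DMC) and a block that reorders the $n$ symbols uniformly at random. It describes communication when symbols arrive out of order and carry no sequence numbers.

One of its main motivations is multipath routing, where uniform reordering is an extreme case. A packet is often overtaken by its successor, but seldom by a packet sent much later. A more faithful model has a *range* $L$ over which order is lost. Two standard choices are the Mallows permutation [9] and the order of arrival after independent delays. The extension to more realistic permutation laws is among the directions proposed in [1].

The uniform case is well understood when $W$ is strictly positive. Put $d=\mathsf{rank}(W)-1$. Makur [1] showed that $\frac d2\log n$ nats can be sent, to first order, and Tang and Polyanskiy [2] proved the weak converse by divergence covering. Feng et al. [3] combined divergence covering with the meta-converse to treat a fixed error probability. Refined achievability bounds followed in [4]. The bounds of [5] give $\log M^*(n,\epsilon)=\frac d2\log n+O(1)$ for every rank. A central fact is that a uniformly shuffled noisy codeword is within bounded divergence of an i.i.d. sequence [2]. Han and Niles-Weed [6] extended this fact to $\chi^2$ divergence and general alphabets.

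These arguments use exchangeability, under which the output histogram is a sufficient statistic. For a nonuniform permutation, the order of the output also carries information, and the likelihood is a weighted sum over the symmetric group. Earlier work on partial reordering includes worst-case bounded displacement [7] and the trapdoor channel with a large buffer. Chen and Sakai [8] study the capacity of the latter, and they trace its order $L^{-2/3}$, for buffer size $L$, to Berger. We know of no earlier determination of the optimal code size for Mallows reordering.

The contributions of this paper are the following.

- First, we bound the divergence between the channel output and a product distribution, for an arbitrary permutation law. The bound involves one number, the *defect*, which does not depend on the codeword.

- Second, for strictly positive $W$, we prove finite-blocklength bounds that compare the channel with $d$ copies of a Gaussian vector channel (Theorem 1). The remainder is controlled by the defect and by the effective dimension of the Gaussian channel.

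- Third, we determine $\log M^*(n,\epsilon)$ to first order for Mallows permutations whenever $\min\{n,L\}\to\infty$, with a strong converse (Theorem 2). Here $W$ is strictly positive, or arbitrary if $L\le n^{1+o(1)}$. For strictly positive $W$ and $L=n^{1+\gamma}$, the capacity $d/2$ of the uniform model remains correct exactly when $\gamma\ge1/2$.

- Finally, for strictly positive $W$, we study the rate per symbol as $n\to\infty$ and then $L\to\infty$ (Theorem 3). We obtain two terms of its expansion for Mallows permutations, the leading term for Gaussian delays, and its order for sums of geometric delays.

Several tools are borrowed. The random exposure order in Lemma 2 comes from Radhakrishnan's proof of Brégman's theorem [10]; see also [11]. The covering converse follows [2], [3], [5], [12], [13]. Volume bounds for peak-limited inputs appear in [14], and the ellipsoid in Theorem 1 is found as in optimal design [15]. The Mallows analysis uses Starr's limit density [16], the left and right inversion counts studied in [17], and a theorem of Widom [18].

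Section II gives the model and preliminaries. Section III contains the general bounds, and Section IV makes them explicit. Section V compares them with earlier results, and Section VI concludes. Longer proofs are in the appendices.

### A. Notation

Logarithms are natural. We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$ and $\log_+z=(\log z)_+$. A stochastic matrix has nonnegative rows that sum to one, and $A_j$ is row $j$ of $A$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. A hat denotes the Fourier transform, $\hat f(\xi)=\int f(t)e^{-\mathrm i\xi t}dt$, with the analogous definition on $\mathbb Z$.

We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ lies between two positive constants. Constants $c,C$ may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on $W$ and $\epsilon$.

## II. System Model and Preliminaries

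### A. Noisy Permutation Channels

Let $W$ be a DMC with finite alphabets $\mathcal X,\mathcal Y$ and rows $W_a=W(\cdot|a)$. We assume $d=\mathsf{rank}(W)-1\ge1$. This is the dimension of the span of the differences of rows. We call $W$ *strictly positive* if its smallest entry $w$ is positive.

Let $n\ge2$, and let $\sigma$ be a random permutation of $[n]$ with law $\mu$, independent of the input. Given $x\in\mathcal X^n$ and $\sigma$, the outputs $Y_1,\dots,Y_n$ are independent, and $Y_j$ has law $W_{x_{\sigma(j)}}$. Neither terminal observes $\sigma$. The law of $Y^n$ given $x$ is denoted by $P_x$.

For a stochastic $n\times n$ matrix $A$, let $A^\otimes=A_1\times\dots\times A_n$, a distribution on $[n]^n$. If $\sigma$ is replaced by a sample from $A^\otimes$, the output law becomes the product
$$Q^A_x=\prod_{j=1}^nQ^A_{x,j},\qquad Q^A_{x,j}=\sum_iA_{ji}W_{x_i}.$$

### B. Preliminaries

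We use the Donsker–Varadhan inequality
$$\mathbb E_P[f]\le D(P\|Q)+\log\mathbb E_Q[e^f].\tag{1}$$
For product distributions $Q,Q'$, the choice $f=\log(Q/Q')$ gives
$$D(P\|Q')\le2D(P\|Q)+\sum_j\chi^2(Q_j\|Q'_j).\tag{2}$$

**Lemma 1.** *For every $\rho>0$, a compact ellipsoid with semi-axes $s_l$ in a real Hilbert space can be split into at most $\exp\sum_l\log_+(s_l/\rho)$ sets of diameter at most $9\rho$.*

*Proof.* Project onto the axes with $s_l>3\rho$, and take a maximal $3\rho$-separated subset of the projection. The open balls of radius $3\rho/2$ around its points are disjoint and lie in $3/2$ times the projection. Comparing volumes gives the count. Assign each point to the center nearest to its projection. Each cell has diameter at most $6\rho$ in the projected coordinates and at most $6\rho$ in the others. ∎

Let $K(z)=\int_0^{\pi/2}(1-z^2\sin^2t)^{-1/2}dt$, and put
$$\lambda^*(\ell)=\pi\,\frac{K(\operatorname{sech}(\ell/2))}{K(\tanh(\ell/2))}.$$
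This function is continuous, and $\ell\lambda^*(\ell)\to\pi^2$ as $\ell\to\infty$. We need the following rescaled case of [18, Theorem II], which is also stated in [19, Eq. (7)].

**Widom's theorem.** *Fix $\alpha,\ell>0$. Let $\rho_0\ge\rho_1\ge\cdots$ be the eigenvalues of the compression to $L^2[0,\ell]$ of the Fourier multiplier $\operatorname{sech}(\alpha\xi)$. Then*
$$-\log\rho_k\sim k\,\lambda^*(\pi\ell/\alpha)\qquad(k\to\infty).\tag{3}$$

### C. Codes for Noisy Permutation Channels

A code consists of an encoder $[M]\to\mathcal X^n$ and a decoder $\mathcal Y^n\to[M]$. For $\epsilon\in(0,1)$, let $M^*(n,\epsilon)$ be the largest $M$ for which the average error probability can be at most $\epsilon$. Randomization does not change this number.

Our bounds involve three quantities attached to a stochastic matrix $A$. Call a positive semidefinite matrix $\Sigma$ *feasible* if $\Sigma_{ii}\le1$ for all $i$, and define
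$$\Psi(A)=\max_{\Sigma\text{ feasible}}\tfrac12\log\det(I+A\Sigma A^\top).$$
This is the capacity of the Gaussian vector channel with matrix $A$, unit noise, and unit power on each input coordinate. Fix a maximizer $\Sigma^*$, and let $\gamma_l^*$ be the eigenvalues of $A\Sigma^*A^\top$. The *effective dimension* is
$$\kappa(A)=\sum_l\frac{\gamma_l^*}{1+\gamma_l^*}.$$

The third quantity measures how well $A$ describes $\mu$. Put
$$\beta(A)=\sum_j\max_iA_{ji},\qquad \Delta(\mu,A)=D(\mu\|A^\otimes)-\log\frac{n^n}{n!},\qquad H_n(\beta)=\sum_{k=1}^n\log\Big(1+\frac{\beta-1}k\Big).$$
The term subtracted in $\Delta$ is the divergence of a uniform permutation from $n$ independent uniform indices. The function $H_n$ is increasing and concave, and comparison with an integral gives
$$H_n(1+t)\le t\,\big(1+\log\min\{n,\,1+n/t\}\big)\qquad(t>0).\tag{4}$$

The *defect* of $A$ is
$$\Gamma(A)=\inf\ \mathbb E\Big[\Delta(\mu_Z,B)+H_n(\beta(B))+\beta(B)+\sum_j\|B_j-A_j\|_1^2\Big].\tag{5}$$
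The infimum is over discrete random variables $Z$ jointly distributed with $\sigma$, and stochastic matrices $B=B(Z)$. Here $\mu_Z$ is the law of $\sigma$ given $Z$. For Mallows permutations we will take $Z$ constant. For random delays, $Z$ will be the list of arrival times.

## III. Bounds for General Permutation Laws

We first approximate the output by a product distribution. We then prove a covering bound and a packing bound, and combine them in Section III-C.

### A. A Product Approximation

**Lemma 2.** *For every $\mu$ and every stochastic $A$, we have $\Delta(\mu,A)+H_n(\beta(A))\ge0$. Moreover, for every $x\in\mathcal X^n$:*

*(a) If $W$ is strictly positive, then $D(P_x\|Q_x^A)\le4\Gamma(A)/w^2$.*

*(b) If $W$ is arbitrary and all entries of $A$ are at most $a\le1$, then*
$$D(P_x\|Q_x^A)\le2\Delta(\mu,A)+11|\mathcal Y|\,na\log(2e/a).$$

The proof is in Appendix A. The idea is that the values of a widely spread permutation pay a divergence of about $n$ just for being distinct. They are still distinct after we condition on the output. This cost therefore cancels in the chain rule, and only the excess can appear in the output.

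The first assertion, applied to $(\mu_Z,B)$, and the inequality $\|B\|^2\le\beta(B)$ give
$$\Gamma(A)\ge1,\qquad\|A\|^2\le2\Gamma(A).\tag{6}$$

### B. Bounds Based on Covering and Packing

We use the meta-converse with divergence covering in the following form.

**Lemma 3.** *Suppose that $Q^{(1)},\dots,Q^{(N)}$ satisfy $\min_sD(P_x\|Q^{(s)})\le D_0$ for every $x$. Then*
$$\log M^*(n,\epsilon)\le\log N+\frac{D_0+\log2}{1-\epsilon}.$$

*Proof.* Take a code with $M>N$, and replace the output law of each codeword by its nearest center. The decoding sets are disjoint, so the success probability becomes at most $N/M$. Data processing gives $D_0\ge(1-\epsilon)\log(M/N)-\log2$. ∎

**Proposition 1.** *Let $W$ be strictly positive and $A$ stochastic. If $A[-1,1]^n$ lies in an ellipsoid with semi-axes $s_l$, then for every $\rho>0$,*
$$\log M^*(n,\epsilon)\le d\sum_l\log_+(s_l/\rho)+C\big(\rho^2+\Gamma(A)\big).$$

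**Proposition 2.** *Let $W$ be strictly positive. There is $a_0=a_0(W,\epsilon)\in(0,1]$ such that, for every stochastic $A$ and every feasible $\Sigma$, the eigenvalues $\gamma_l$ of $A\Sigma A^\top$ satisfy*
$$\log M^*(n,\epsilon)\ge\frac d2\sum_l\log_+(a_0\gamma_l)-\frac d2\,\Gamma(A).$$

Both propositions are proved in Appendix B.

### C. Main Results

**Theorem 1.** *Let $W$ be strictly positive and $\epsilon\in(0,1)$. There is $C=C(W,\epsilon)$ such that, for every $n\ge2$, every permutation law $\mu$ and every stochastic $A$,*
$$\big|\log M^*(n,\epsilon)-d\,\Psi(A)\big|\le C\big(\kappa(A)+\Gamma(A)\big).$$

*Proof.* For $u\in[-1,1]^n$, the matrix $uu^\top$ is feasible. The derivative of the objective at $\Sigma^*$ in the direction $uu^\top-\Sigma^*$ is therefore nonpositive, which means that
$$(Au)^\top(I+A\Sigma^*A^\top)^{-1}Au\le\kappa(A).$$
So $A[-1,1]^n$ lies in an ellipsoid with semi-axes $\sqrt{\kappa(A)(1+\gamma_l^*)}$. Proposition 1 with $\rho^2=\kappa(A)$ gives the upper bound.

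For the lower bound, apply Proposition 2 to $\Sigma^*$ and use
$$\log_+(a_0\gamma)\ge\log(1+\gamma)-\frac{C\gamma}{1+\gamma}.$$
This inequality is checked separately for $\gamma\le1$ and $\gamma>1$. ∎

*Remark 1.* If $\mu$ is uniform and $A_{ji}=1/n$, then $\Psi=\frac12\log(1+n)$, $\kappa<1$ and $\Gamma=1$. Thus Theorem 1 contains the bounded-remainder result of [5].

*Remark 2.* Theorem 1 identifies the leading term only when $\kappa+\Gamma=o(\Psi)$. A term such as $\Gamma$ cannot be avoided. A uniformly random cyclic shift has the same one-point marginals as a uniform permutation, yet it allows exponentially many messages.

## IV. Explicit Bounds for Mallows Permutations and Random Delays

### A. Mallows Permutation Channels

For $L\ge2$, the Mallows law is $\mu(\sigma)\propto q^{\operatorname{inv}(\sigma)}$, where $q=e^{-1/L}$ and $\operatorname{inv}$ counts inversions. Put
$$S=\min\{n,L\},\qquad\theta=\frac nL,\qquad r=1-e^{-\theta},\qquad\lambda(\theta)=\pi\,\frac{K(\sqrt{1-r})}{K(\sqrt r)}.$$
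The standard expansions of $K$ give $\lambda(\theta)=\log(16/\theta)+o(1)$ as $\theta\to0$, and $\lambda(\theta)\sim\pi^2/\theta$ as $\theta\to\infty$.

**Theorem 2.** *Fix $W$ and $\epsilon\in(0,1)$. Consider Mallows permutations along any sequence of pairs $(n,L)$ with $S\to\infty$. Assume that $W$ is strictly positive, or that $L\le n^{1+o(1)}$. Then*
$$\log M^*(n,\epsilon)\sim\frac d2\sum_{k\ge0}\big(\log S-2k\lambda(\theta)\big)_+.\tag{7}$$

The right side does not depend on $\epsilon$, so the strong converse holds. Evaluating the sum gives three regimes.

**Corollary 1.** *Fix $\epsilon\in(0,1)$ and let $n\to\infty$.*

*(a) If $L=n^{1+\gamma}$ with $\gamma>0$ fixed, and $W$ is strictly positive, then*
$$\frac{\log M^*(n,\epsilon)}{\log n}\to C_\epsilon(\gamma)=\frac d2\sum_{k\ge0}(1-2k\gamma)_+.$$

*(b) If $n/L\to\theta\in(0,\infty)$, then for every $W$,*
$$\log M^*(n,\epsilon)\sim\frac{d\log^2n}{8\lambda(\theta)}.$$

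*(c) If $L\to\infty$ and $L=o(n)$, then for every $W$,*
$$\log M^*(n,\epsilon)\sim\frac{d\,n\log^2L}{8\pi^2L}.$$

The proof of Theorem 2 uses the limit density of [16], rescaled to $[0,n]^2$:
$$T(u,v)=\frac{q^{u+v}}{Lr\,\zeta(u,v)^2},\qquad\zeta(u,v)=1-\frac{(1-q^u)(1-q^v)}r.$$
We have $T=\partial_u\partial_v(-L\log\zeta)$, $\zeta(u,0)=1$ and $\zeta(u,n)=q^u$. Hence $T$ integrates to one in each variable, and
$$A_{ji}=\int_{j-1}^j\int_{i-1}^iT(u,v)\,dv\,du\tag{8}$$
is doubly stochastic.

**Lemma 4.** *The entries of the matrix (8) are at most $1/(Lr)$. Moreover, $\beta(A)\le1+\theta$, $\Delta(\mu,A)\le1+4\theta$, and $\Gamma(A)=O(1+\theta\log S)$.*

Let $T$ also denote the integral operator on $L^2[0,n]$ with this kernel. Expanding $\zeta^{-2}$ as a power series shows that it is positive semidefinite. Its eigenvalues $1=\tau_0\ge\tau_1\ge\cdots$ depend only on $\theta$. Define
$$F(\Lambda,\lambda)=\sum_{k\ge0}(\Lambda-k\lambda)_+.$$

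**Lemma 5.** *As $\Lambda\to\infty$, uniformly in $\theta>0$,*
$$\sum_{k\ge0}(\Lambda+\log\tau_k)_+\sim F(\Lambda,\lambda(\theta)).$$

These lemmas are proved in Appendices C and D. Theorem 2 is proved in Appendix E for strictly positive $W$, and in Appendix F for general $W$.

### B. Random Delays and the Rate per Symbol

Suppose now that symbol $i$ arrives in slot $i+\delta_i$, where the delays $\delta_i$ are i.i.d. with law $p$ on $\mathbb Z$. Ties are broken uniformly at random. The receiver sees the symbols in order of arrival, without time stamps.

The Gaussian intersymbol-interference channel with taps $p$, unit power and unit noise has capacity [20]
$$G(p)=\frac1{4\pi}\int_{-\pi}^\pi\log_+\big(\nu|\hat p(\omega)|^2\big)\,d\omega,\qquad\text{where}\quad\frac1{2\pi}\int_{-\pi}^\pi\big(\nu-|\hat p(\omega)|^{-2}\big)_+d\omega=1.\tag{9}$$
Let $f(t)=\frac14\operatorname{sech}^2(t/2)$ be the logistic density, so that $\hat f(\xi)=\pi\xi/\sinh(\pi\xi)$. For fixed $L$, let $R_\epsilon$ denote either the lower or the upper limit of $\frac1n\log M^*(n,\epsilon)$.

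**Theorem 3.** *Let $W$ be strictly positive, $\epsilon\in(0,1)$, $L\ge2$ and $b\ge1$. Consider either of the following models:*

*(i) independent delays with a unimodal law $p$ such that $\max p\le b/L$ and $\mathbb E|\delta_1-\mathbb E\delta_1|\le bL$;*

*(ii) Mallows permutations, with $p(u)=\frac1L\int_0^1\int_0^1f\big(\frac{u+s-s'}L\big)\,ds\,ds'$.*

*Then, with $C=C(W,\epsilon,b)$,*
$$|R_\epsilon-d\,G(p)|\le C\Big(\frac1\nu+\frac{\log L}L\Big).$$

**Corollary 2.** *Fix a strictly positive $W$ and $\epsilon\in(0,1)$, and let $L\to\infty$.*

*(a) For Mallows permutations,*
$$R_\epsilon=\frac d{8\pi^2L}\big(\log^2L+2\log L\log\log L+O(\log L)\big).$$

*(b) For Gaussian delays, $p(u)\propto e^{-u^2/(2L^2)}$,*
$$R_\epsilon=\frac d{3\pi L}\big(\log^{3/2}L+O(\log L)\big).$$

*(c) If each delay is a sum of $h$ independent geometric variables with parameter $1/L$, then $R_\epsilon\asymp L^{-2h/(2h+1)}$. Here $h$ is fixed, and the constants may depend on it.*

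Theorem 3 and Corollary 2 are proved in Appendix G.

## V. Comparison with Previous Bounds

For strictly positive $W$, the uniform model has $\epsilon$-capacity $d/2$ in units of $\log n$ [1], [2], [5]. Corollary 1(a) gives the following exact values for Mallows permutations with $L=n^{1+\gamma}$.

| $\gamma$ | $\ge1/2$ | $1/3$ | $1/4$ | $1/6$ | $1/10$ |
|---|---|---|---|---|---|
| $C_\epsilon(\gamma)/d$ | $1/2$ | $2/3$ | $3/4$ | $1$ | $3/2$ |

In all these cases the range is far larger than the blocklength. Even so, the uniform model underestimates the capacity when $\gamma<1/2$. Once $L$ is comparable to $n$, the normalization itself changes. For example, $q^n=1/2$ gives $\lambda=\pi$ and $\log M^*\sim d\log^2n/(8\pi)$.

One might also model a range $L$ by shuffling consecutive blocks of length $L$ uniformly. For strictly positive $W$, this gives a rate of about $\frac d2\log L/L$. Each rate in Corollary 2 is larger by an unbounded factor, and the factor depends on the smoothness of the displacement law.

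Finally, under uniform shuffling the noiseless channel carries about $d\log n$ nats, twice as many as a strictly positive channel of the same rank. Thus (7) cannot hold for every $W$ without a restriction on $L$. Theorem 2 shows that this advantage disappears, to first order, when $L\le n^{1+o(1)}$.

## VI. Conclusion

For strictly positive channels, we compared coding under an arbitrary random permutation with a Gaussian vector channel, with an explicit remainder. For Mallows permutations this gives the leading term of $\log M^*$ whenever $n$ and $L$ both grow. The DMC enters that term only through its rank.

Three questions are left open. The first is the analogue of (7) for matrices with zeros when $L=n^{1+\gamma}$. The second is the leading constant in Corollary 2(c), where the effective dimension has the same order as the main term. The third is the constant-order behavior in Corollary 1(a).

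## Appendix A: Proof of Lemma 2

We may assume that $\Delta=\Delta(\mu,A)$ is finite. Write $\beta=\beta(A)$. Let $j_1,\dots,j_n$ be an independent uniform ordering of $[n]$, and let
$$U_l=[n]\setminus\{\sigma(j_1),\dots,\sigma(j_l)\}$$
be the set of values not used in the first $l$ steps.

*Step 1: the cost of distinct values.* Let $\phi_1,\dots,\phi_n$ be random probability vectors on $[n]$. They may depend on $\sigma$, but the ordering must be independent of $(\sigma,\phi_1,\dots,\phi_n)$. Put $c_j=\max_i\phi_j(i)\ge1/n$.

Condition on $\sigma$, on the vectors, and on $j_{l+1}=j$. Then $U_l$ contains $\sigma(j)$, and it misses each other index with probability $l/(n-1)$. The conditional mean of $\phi_j(U_l)$ is therefore at most
$$1-\frac{(1-c_j)l}{n-1}=\frac{n-l}n+\Big(c_j-\frac1n\Big)\frac l{n-1}\le\frac{n-l+nc_j-1}n.$$
By Jensen's inequality,
$$\mathbb E\big[-\log\phi_{j_{l+1}}(U_l)\big]\ge\log\frac n{n-l}-\frac1n\sum_j\mathbb E\log\Big(1+\frac{nc_j-1}{n-l}\Big).\tag{10}$$
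We combine this with the fact that $D(P\|\phi)\ge-\log\phi(U)$ whenever $P$ is supported on $U$.

*Step 2: partial permutations.* Let $J=\{j_1,\dots,j_m\}$, and let $\mu_J$ be the law of $\sigma$ restricted to $J$. Define
$$\Delta_m=\mathbb E\,D\Big(\mu_J\,\Big\|\prod_{j\in J}A_j\Big)-\sum_{l<m}\log\frac n{n-l}.$$
Then $\Delta_0=0$ and $\Delta_n=\Delta$. The chain rule, (10) with $\phi_j=A_j$, and concavity of the logarithm give
$$\Delta_{m+1}-\Delta_m\ge-\log\Big(1+\frac{\beta-1}{n-m}\Big).$$
Consequently,
$$\Delta_m\le\Delta+H_n(\beta)\qquad(0\le m\le n).\tag{11}$$
The case $m=0$ is the first assertion of the lemma.

*Step 3: observations.* Let $V$ be any DMC, and let $Y'_1,\dots,Y'_n$ be the outputs when $W$ is replaced by $V$. Put
$$Q'_j=\sum_iA_{ji}V_{x_i},\qquad\phi_j(i)=\frac{A_{ji}V(Y'_j|x_i)}{Q'_j(Y'_j)}.$$
Fix the ordering. Appending the outputs $Y'_J$ to both measures in $D(\mu_J\|\prod_JA_j)$ does not change the divergence. Expanding in the other order gives
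$$D\Big(\mu_J\,\Big\|\prod_JA_j\Big)=D\Big(P_{Y'_J}\,\Big\|\prod_JQ'_j\Big)+\mathbb E\,D\Big(P_{\sigma_J|Y'_J}\,\Big\|\prod_J\phi_j\Big).$$
Given $Y'_J$ and the preceding values, $\sigma(j_{l+1})$ still lies in $U_l$. Apply the chain rule to the last term, average over the ordering, and use (10). This yields
$$\mathbb E\,D\Big(P_{Y'_J}\,\Big\|\prod_JQ'_j\Big)\le\Delta_m+\frac1n\sum_{l<m}\sum_j\mathbb E\log\Big(1+\frac{nc_j}{n-l}\Big).\tag{12}$$

*Proof of (a).* Write $W(y|x)=(1-w)V(y|x)+w/|\mathcal Y|$. All entries of $V$ are at least $w/2$, so $\sum_jc_j\le2\beta/w$.

The output of $W$ can be generated by drawing $m$ from $\mathsf{bin}(n,1-w)$, keeping $Y'_J$, and filling the other positions with uniform letters. The same operation turns $\prod_jQ'_j$ into $Q_x^A$. Data processing, (11) and (12) give
$$D(P_x\|Q_x^A)\le\Delta+H_n(\beta)+\frac{2\beta}w\,\mathbb E\frac m{n-m+1}\le\Delta+H_n(\beta)+\frac{2\beta}{w^2}.\tag{13}$$
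The last step uses $\binom nm\frac m{n-m+1}=\binom n{m-1}$.

Now take $(Z,B)$ as in (5), and let $P_{x,Z}$ be the output law given $Z$. Convexity and (2) give
$$D(P_x\|Q_x^A)\le\mathbb E\Big[2D(P_{x,Z}\|Q_x^B)+\frac1w\sum_j\|B_j-A_j\|_1^2\Big].$$
Apply (13) to $(\mu_Z,B)$ and take the infimum.

*Proof of (b).* Use (12) with $V=W$ and $m=n$. Here $c_j\le b_j:=\min\{1,a/Q^A_{x,j}(Y_j)\}$, and $b_j\in[a,1]$. For $b\in[a,1]$,
$$\frac1n\sum_{k=1}^n\log\Big(1+\frac{nb}k\Big)\le\psi(b):=\int_0^1\log\Big(1+\frac bu\Big)du\le\min\Big\{\log4,\ b\log\frac{2e}a\Big\}.$$
The divergence $D_0=D(P_x\|Q_x^A)$ is finite by data processing. By (12) and (1),
$$D_0\le\Delta+\mathbb E_{P_x}\sum_j\psi(b_j)\le\Delta+\frac{D_0}2+\frac12\sum_j\log\mathbb E_{Q_x^A}\,e^{2\psi(b_j)}.$$
Finally, $e^{2\psi}\le1+11\psi$ on $[0,\log4]$, and $\mathbb E_{Q_x^A}[b_j]\le|\mathcal Y|a$. ∎

## Appendix B: Proofs of Propositions 1 and 2

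Let $e_1,\dots,e_d$ be an orthonormal basis of the span of the differences of rows of $W$. Write $\Gamma=\Gamma(A)$, which we may assume finite.

*Proof of Proposition 1.* Fix a row $W_0$ and write $W_{x_i}=W_0+\sqrt2\sum_su_s(i)e_s$. Then $u_s\in[-1,1]^n$. Partition the ellipsoid by Lemma 1, and classify $x$ by the cells that contain $Au_1,\dots,Au_d$. The logarithm of the number of classes is at most $d\sum_l\log_+(s_l/\rho)$.

If $x$ and $x'$ are in the same class, then
$$\sum_j\chi^2(Q^A_{x,j}\|Q^A_{x',j})\le\frac2w\sum_s\|A(u_s-u'_s)\|^2\le C\rho^2.$$
By (2) and Lemma 2(a), $D(P_x\|Q^A_{x'})\le C(\rho^2+\Gamma)$. Choose one $x'$ in each class and apply Lemma 3. ∎

*Proof of Proposition 2.* Order the $\gamma_l$ decreasingly, and fix $m\ge1$ with $\gamma_m>0$.

*Volume.* Let the rows of $R$ and the columns of $O$ be the first $m$ left and right singular vectors of $A\Sigma^{1/2}$. Put $V=\Sigma^{1/2}O$. Then $RAV=\operatorname{diag}(\sqrt{\gamma_l})$. The rows of $V$ have norm at most one, because $VV^\top\preceq\Sigma$. By Hadamard's inequality, all $m\times m$ minors of $V$ are at most one in absolute value.

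Let $\mathcal Z=RA[-1,1]^n$. The volume formula for zonotopes [21] and the Cauchy–Binet formula give
$$\operatorname{vol}(\mathcal Z)=2^m\sum_{|I|=m}|\det(RA)_I|\ge|\det(RAV)|=\prod_{l\le m}\sqrt{\gamma_l},\tag{14}$$
where $I$ ranges over sets of columns.

*Noise.* Let $\mathbf Y$ be the $n\times|\mathcal Y|$ matrix whose row $j$ is the indicator of $Y_j$. Let $\mathbf W_x$ have rows $W_{x_i}$, and put $N=R(\mathbf Y-A\mathbf W_x)$. Under $Q_x^A$, Hoeffding's lemma gives $\mathbb E\,e^{\langle\Theta,N\rangle}\le e^{\|\Theta\|^2/4}$ for every matrix $\Theta$. Averaging over a standard Gaussian $\Theta$ gives $\mathbb E\,e^{\|N\|^2/2}\le2^{m|\mathcal Y|/2}$. By (1) and Lemma 2(a),
$$\mathbb E_{P_x}\|N\|^2\le C(m+\Gamma).\tag{15}$$

*Code.* The convex hull of the rows of $W$ contains a cube $\bar W+\eta\sum_s[-1,1]e_s$ with $\eta>0$. Given $u_1,\dots,u_d\in[-1,1]^n$, draw independent input letters $X_i$ such that
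$$\mathbb E\,W_{X_i}=\bar W+\eta\sum_su_s(i)e_s.$$
The possible *targets* $RA\,\mathbb E\mathbf W_X$ form a set isometric to $(\eta\mathcal Z)^d$.

By independence, $\mathbb E\|RA(\mathbf W_X-\mathbb E\mathbf W_X)\|^2\le\|A\|^2$. Together with (6) and (15), this shows that the mean squared distance from $R\mathbf Y$ to the target is at most $C_1(m+\Gamma)$.

Take as messages a maximal $\rho$-separated set of targets, with $\rho^2=4C_1(m+\Gamma)/\epsilon$. By Markov's inequality, nearest-target decoding has error at most $\epsilon$ for each message. For each message we can then fix an input word with the same guarantee.

The balls of radius $\rho$ around the chosen targets cover all targets, and each has volume at most $(2\pi e\rho^2/(md))^{md/2}$. By (14), for a suitable $a_0\le1$,
$$\log M\ge\frac d2\sum_{l\le m}\log(a_0\gamma_l)-\frac{md}2\log\Big(1+\frac\Gamma m\Big)\ge\frac d2\sum_{l\le m}\log(a_0\gamma_l)-\frac{d\,\Gamma}2.$$
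Let $m$ be the number of indices with $a_0\gamma_l>1$. If there are none, the claim is trivial. ∎

## Appendix C: Proof of Lemma 4

*Regularity.* For fixed $u$, we have $\zeta(u,v)=\alpha_0+\alpha_1q^v$ with $\alpha_0,\alpha_1\ge0$. The logarithm of $q^v/(\alpha_0+\alpha_1q^v)^2$ is $1/L$-Lipschitz on $\mathbb R$. Also, $|s+s'e^{\mathrm i\varphi}|\ge(s+s')\cos(\varphi/2)$ for $s,s'\ge0$. Hence $T(u,\cdot)$ extends analytically to a strip, and
$$|T(u,v+Lt)|\le\frac{e^{|\operatorname{Re}t|}}{\cos^2(\frac12\operatorname{Im}t)}\,T(u,v)\qquad(|\operatorname{Im}t|<\pi).\tag{16}$$
The same holds in the first variable.

The Lipschitz bound gives
$$1\ge T(u,v)\int_0^ne^{-|v-v'|/L}dv'\ge Lr\,T(u,v).$$
So $A_{ji}\le1/(Lr)$ and $\beta(A)\le\theta/r\le1+\theta$.

*Inversion counts.* Define
$$a_j=\#\{k>j:\sigma(k)<\sigma(j)\},\quad b_j=\#\{k<j:\sigma(k)>\sigma(j)\},\quad c_j=\#\{k<j:\sigma(k)<\sigma(j)\}.$$
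Then $j-1=b_j+c_j$, $\sigma(j)-1=a_j+c_j$, and $\sum_jc_j=\binom n2-\operatorname{inv}(\sigma)$.

Each of the vectors $(a_j)$ and $(b_j)$ encodes $\sigma$ bijectively and has sum $\operatorname{inv}(\sigma)$. So $a_j$ and $b_j$ are geometric with ratio $q$, truncated to $\{0,\dots,n-j\}$ and $\{0,\dots,j-1\}$ respectively. In particular,
$$\mathbb E\,q^{a_j}=\frac{1+q^{n-j+1}}{1+q},\qquad\mathbb E\,q^{b_j}=\frac{1+q^j}{1+q}.$$

Put $\zeta_j=q^{-c_j}\zeta(j-1,\sigma(j)-1)$. Since $r\zeta(u,v)=q^u+q^v-q^{u+v}-q^n$, we have
$$r\zeta_j=(1-q^{j-1})\,q^{a_j}+(1-q^{n-j+1})\,q^{b_j}.$$
This is linear in $q^{a_j}$ and $q^{b_j}$, so their joint law is not needed:
$$\mathbb E\,\zeta_j=\frac{2-q^{j-1}+q^j-q^n-q^{n+1}}{(1+q)r}\le1+\frac{1-q}{(1+q)r}\le1+\frac1{2Lr}.$$
By Jensen's inequality, $2\sum_j\mathbb E\log\zeta_j\le\theta/r\le1+\theta$.

The Lipschitz bound gives $A_{ji}\ge e^{-2/L}T(j-1,i-1)$. Hence
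$$-\sum_j\log A_{j\sigma(j)}\le2\theta+n\log(Lr)+\frac{2\operatorname{inv}(\sigma)}L+2\sum_j\log\zeta_j.$$
The normalizing constant of $\mu$ is $Z_n=\prod_{k\le n}\frac{1-q^k}{1-q}$. It follows that
$$D(\mu\|A^\otimes)\le1+3\theta+n\log(Lr)+\frac{\mathbb E\operatorname{inv}(\sigma)}L-\log Z_n.\tag{17}$$

*The remaining sum.* Let
$$\varphi(t)=\frac d{dt}\big[t\log(1-e^{-t})\big]=\log(1-e^{-t})+\frac t{e^t-1}.$$
Differentiating $\log Z_n$ in $q$ shows that the last two terms of (17) add up to $n\varphi(1/L)-\sum_{k\le n}\varphi(k/L)$. Moreover, $\varphi(1/L)\le1-\log L$ and $n\log r=\int_0^n\varphi(u/L)\,du$. Thus
$$D(\mu\|A^\otimes)\le1+3\theta+n+\int_0^n\varphi(u/L)\,du-\sum_{k=1}^n\varphi(k/L).$$

The function $\varphi(t)-\log t$ is the sum of $\log\frac{1-e^{-t}}t$ and $\frac t{e^t-1}$. Both have derivatives in $[-\frac12,0]$, so together they contribute at most $\theta/2$ to the integral minus the sum. The term $\log t$ contributes exactly $\log(n^n/n!)-n$. This proves $\Delta(\mu,A)\le1+4\theta$.

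The bound on $\Gamma(A)$ now follows from (4) and (5), with $Z$ constant and $B=A$. ∎

## Appendix D: Proof of Lemma 5

We first record two properties of $F$. Comparison with an integral gives
$$\max\Big\{\Lambda,\frac{\Lambda^2}{2\lambda}\Big\}\le F(\Lambda,\lambda)\le\Lambda+\frac{\Lambda^2}{2\lambda}.\tag{18}$$
If $F$ has $m$ positive terms, then $F\ge m\Lambda/2$, so $\Lambda\,\partial_\Lambda F\le2F$ almost everywhere. Since $F$ is also homogeneous, multiplying either argument by $1+o(1)$ multiplies $F$ by $1+o(1)$.

By passing to subsequences, it suffices to treat sequences on which $\theta$ converges in $[0,\infty]$.

*Case (a): $\theta\to0$.* Substitute $z=(1-q^u)/r$. Then $T$ is unitarily equivalent to $MT_0M$ on $L^2[0,1]$. Here $M$ is multiplication by $q^{u/2}\in[e^{-\theta/2},1]$, and $T_0$ has kernel $\sum_l(l+1)r^l(zz')^l$.

Removing the first $k$ terms of this kernel gives $\tau_k\le r^k/(1-r)$. Keeping only the first $k+1$ terms shows that $\tau_k$ is at least $e^{-\theta}r^k$ times the least eigenvalue of the Hilbert matrix of order $k+1$. That eigenvalue is $e^{-O(k)}$, because the orthonormal Legendre polynomials on $[0,1]$ of degree at most $k$ have coefficients $e^{O(k)}$.

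Hence $-\log\tau_k=k(\log(1/\theta)+O(1))\sim k\lambda(\theta)$, uniformly in $k\ge1$. Since $\tau_0=1$, the claim follows.

*Reduction for the other cases.* Put
$$t(u)=2\operatorname{artanh}\frac{1-q^u}{\sqrt r}.$$
This maps $[0,n]$ onto $[0,\ell]$, where $\tanh(\ell/2)=\sqrt r$. Thus $\lambda^*(\ell)=\lambda(\theta)$. Direct calculation gives
$$T(u,v)=L\,t'(u)\,t'(v)\,f(t(u)-t(v)),\qquad L\sqrt r\,t'(u)=\frac{2r}{2-q^u-q^{n-u}}\in[1,2].$$

Let $T_\ell$ be convolution with $f$, compressed to $[0,\ell]$, with eigenvalues $t_k(\ell)$. After the change of variable, $T$ is $T_\ell$ multiplied on both sides by $\sqrt{Lt'}$. The min-max principle gives
$$t_k(\ell)\le\sqrt r\,\tau_k\le2t_k(\ell).$$
In the remaining cases $r$ is bounded away from zero. We may therefore replace $\tau_k$ by $t_k(\ell)$, at the cost of a bounded shift in $\Lambda$.

For every $\alpha\in(0,\pi)$, we have $\operatorname{sech}(\pi\xi)\le\hat f(\xi)\le C_\alpha\operatorname{sech}(\alpha\xi)$. So (3) implies, for each fixed $\ell$,
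$$-\log t_k(\ell)\sim k\lambda^*(\ell).\tag{19}$$

*Case (b): $\theta\to\theta_0\in(0,\infty)$.* For fixed $\ell$, (19) gives
$$\sum_k(\Lambda+\log t_k(\ell))_+\sim\frac{\Lambda^2}{2\lambda^*(\ell)}.$$
The eigenvalues increase with $\ell$ and $\lambda^*$ is continuous, so this remains true when $\ell$ converges. Now use (18).

*Case (c): $\theta\to\infty$.* Here $\ell\sim\theta$. Put $g_\ell(\Lambda)=\sum_k\log(1+e^\Lambda t_k(\ell))$.

Fix $\ell_0$. Fischer's determinant inequality and (19) give
$$g_\ell(\Lambda)\le\lceil\ell/\ell_0\rceil\,g_{\ell_0}(\Lambda)\sim\frac{\ell\Lambda^2}{2\ell_0\lambda^*(\ell_0)}.$$

For a lower bound, let $\phi_k$ be an orthonormal eigenbasis of $T_\ell$. Then $t_k(\ell)=\frac1{2\pi}\int\hat f\,|\hat\phi_k|^2$ and $\sum_k|\hat\phi_k(\xi)|^2=\ell$. Jensen's inequality and the bound $\hat f(\xi)\ge e^{-\pi|\xi|}$ give
$$g_\ell(\Lambda)\ge\frac\ell{2\pi}\int\log\big(1+e^\Lambda\hat f(\xi)\big)\,d\xi\ge\frac{\ell\Lambda^2}{2\pi^2}.$$
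Letting $\ell_0\to\infty$ shows that $g_\ell(\Lambda)\sim\ell\Lambda^2/(2\pi^2)\sim F(\Lambda,\lambda(\theta))$.

Finally, for $z\ge0$,
$$0\le\log(1+z)-\log_+z\le\frac{2z}{1+z}\le2\log\frac{1+ez}{1+z}.$$
So $\sum_k(\Lambda+\log t_k(\ell))_+$ differs from $g_\ell(\Lambda)$ by at most $2(g_\ell(\Lambda+1)-g_\ell(\Lambda))=o(\ell\Lambda^2)$. ∎

## Appendix E: Proof of Theorem 2 for Strictly Positive Matrices

Let $A$ be the matrix (8), and put $F=F(\frac12\log S,\lambda(\theta))$. We must show that $\log M^*\sim dF$. The function $\theta\lambda(\theta)$ is bounded, so (18) gives
$$F\ge c\,(\log S+\theta\log^2S).\tag{20}$$
By Lemma 4, $\Gamma(A)=o(F)$. Let $E:\mathbb R^n\to L^2[0,n]$ be the isometry onto the functions that are constant on each $(i-1,i)$. Then $A=E^*TE$.

*Converse.* The singular values of $A$ are at most $\tau_k$. Thus $A[-1,1]^n$ lies in an ellipsoid with semi-axes at most $\sqrt n\,\tau_k$. Apply Proposition 1 with $\rho^2=n/S\le1+\theta$. By Lemma 5,
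$$\log M^*\le d\sum_k\log_+(\sqrt S\,\tau_k)+o(F)=(d+o(1))F.$$

*Achievability.* Divide $[0,n]$ into $\lceil\theta\rceil$ equal intervals. Their length lies in $[S/2,S]$. Put $h=\lceil\log_2S\rceil$, and let $\Pi$ be the orthogonal projection onto the functions that are polynomials of degree less than $h$ on each interval.

The Legendre basis shows that the kernel of $\Pi$ is bounded by $2h^2/S$ in absolute value. Hence
$$\Sigma=\frac S{2h^2}\,E^*\Pi E$$
is feasible.

On each interval, expand $T(u,\cdot)$ about the midpoint. By (16) and Cauchy's estimate on a disk of radius $L$, the Taylor polynomial of degree less than $h$ has error at most $C2^{-h}T(u,v)$. Since $T$ has operator norm one, $T-T\Pi$ has operator norm $O(1/S)$.

The kernel of $EAE^*$ is within a factor $e^{\pm2/L}$ of $T$. So $EAE^*\Pi-T$ also has operator norm $O(1/S)$. Index the eigenvalues $\gamma_k$ of $A\Sigma A^\top$ from zero. For large $S$, it follows that
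$$\gamma_k\ge\frac{S\tau_k^2}{8h^2}\qquad\text{whenever }\tau_k\ge S^{-1/2}.$$
Proposition 2 now gives
$$\log M^*\ge d\sum_k(\Lambda+\log\tau_k)_+-o(F),\qquad\Lambda=\frac12\log\frac{a_0S}{8h^2}\sim\frac12\log S.$$
By Lemma 5 and the stability of $F$ noted after (18), the right side is $(d+o(1))F$. ∎

## Appendix F: Proof of Theorem 2 for General Matrices

The receiver may replace each output by a uniform letter with probability $1/2$. The resulting DMC is strictly positive and has the same $d$. The lower bound therefore follows from Appendix E.

For the converse, the assumption $L\le n^{1+o(1)}$ gives $\lambda(\theta)=o(\log S)$. By (18) and (20), $(1+\theta)\log S=o(F)$. Apply Lemma 2(b) and Lemma 4 with $a=1/(Lr)\asymp1/S$. This gives
$$\max_xD(P_x\|Q_x^A)=O\big((1+\theta)\log S\big)=o(F).\tag{21}$$
It remains to cover the products $Q_x^A$, whose factors may now be close to the boundary of the simplex.

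*Windows.* Pass to a subsequence on which $\theta$ is bounded or tends to infinity. In the first case, fix $m\ge\max\{1,\sup\theta\}$ and use the single window $[n]$. In the second, fix $m\ge1$ and split $[n]$ into $(1+o(1))\theta/m$ consecutive windows of size at most $mL$. Constants below may depend on $m$.

Consider a window $I$ with first position $j_0$, and put $\omega_i=A_{j_0i}$. By (16), $e^{-m}\le A_{ji}/\omega_i\le e^m$ for $j\in I$.

Classify $x$ by the vector $v$ whose entry $v(y)$ is the least integer power of two that is at least $Q^A_{x,j_0}(y)+1/S$. There are $O(\log^{|\mathcal Y|}S)$ classes. Fix one, and use the norm $\|z\|_v^2=\sum_yz(y)^2/v(y)$.

Let $e_1,\dots,e_d$ be a basis of the span of the row differences that is orthonormal in this norm. Put $u_s(i)=\langle W_{x_i},e_s\rangle_v$. Then
$$\sum_i\omega_iu_s(i)^2\le\sum_i\omega_i\|W_{x_i}\|_v^2\le\sum_y\frac{Q^A_{x,j_0}(y)}{v(y)}\le|\mathcal Y|.$$
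Let $A_I$ consist of the rows of $A$ indexed by $I$. Each vector $A_Iu_s$ thus lies in
$$\mathcal E=\Big\{A_Iu:\sum_i\omega_iu(i)^2\le|\mathcal Y|\Big\}.$$

For $x'$ in the same class, put $Q'_j=(1-1/S)Q^A_{x',j}+1/(S|\mathcal Y|)$. For $j\in I$, we have $Q'_j(y)\ge c\,v(y)$ and $\|Q'_j-Q^A_{x',j}\|_v^2\le|\mathcal Y|/S$. Since $|I|\le mS$,
$$\sum_{j\in I}\chi^2(Q^A_{x,j}\|Q'_j)\le C\Big(1+\sum_s\|A_I(u_s-u'_s)\|^2\Big).$$

Suppose that, in every window, $\mathcal E$ can be split into at most $e^{N_0}$ sets of diameter $O(1)$. Choose a representative $x'$ for each class and each $d$-tuple of these sets that occurs. Take products of the resulting distributions across the windows. Then (2), (21) and Lemma 3 give
$$\log M^*\le(\text{number of windows})\cdot dN_0+o(F).\tag{22}$$

*Case (a): $\theta$ bounded.* Here $\omega_i\ge e^{-m}/n$, so $\mathcal E$ lies in an ellipsoid with semi-axes at most $C\sqrt S\,\tau_k$. Lemmas 1 and 5 allow $N_0=(1+o(1))F$, and (22) gives the converse.

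*Case (b): $\theta\to\infty$.* For $u$ as in the definition of $\mathcal E$, put
$$g_u(t)=\sum_iu(i)\int_{j_0-1}^{j_0}\int_{i-1}^iT(s+Lt,s')\,ds'\,ds.$$
Then $(Au)_j=g_u((j-j_0)/L)$.

Fix $\alpha\in(0,\pi)$, and let constants depend on it as well. By (16) and Cauchy–Schwarz, $|g_u(t)|\le Ce^{|\operatorname{Re}t|}$ for $|\operatorname{Im}t|\le\alpha$. Put $G_u(t)=e^{-t^2}g_u(t)$. Plancherel's theorem on the lines $\operatorname{Im}t=\pm\alpha$ gives
$$\int|\hat G_u(\xi)|^2\cosh(2\alpha\xi)\,d\xi\le C.$$

The restrictions of the $G_u$ to $[0,m]$ therefore lie in an ellipsoid with semi-axes $C\sqrt{\rho_k}$. Here $\rho_k$ are the eigenvalues of the multiplier $\operatorname{sech}(2\alpha\xi)$ compressed to $[0,m]$. By Lemma 1 and (3), this ellipsoid splits into at most $e^{N_0}$ sets of diameter $O(L^{-1/2})$, where
$$N_0=\sum_k\log_+\sqrt{L\rho_k}\sim\frac{\log^2L}{4\lambda^*(\pi m/(2\alpha))}.$$

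The functions $g_u$ and their derivatives are uniformly bounded on $[0,m]$. If $G_u$ and $G_{u'}$ lie in the same set, a Riemann sum estimate gives
$$\|A_I(u-u')\|^2\le L\int_0^m|g_u-g_{u'}|^2\,dt+O(1)=O(1).$$
So (22) applies, and
$$\limsup\frac{\log M^*}{\theta\log^2L}\le\frac d{4m\,\lambda^*(\pi m/(2\alpha))}.$$
Let $m\to\infty$ and then $\alpha\to\pi$. The right side tends to $d/(8\pi^2)$, as required. ∎

## Appendix G: Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* Let $A^\circ_{ji}=\sum_{m\in\mathbb Z}p(j-i+mn)$. This matrix is circulant, with singular values $|\hat p(2\pi l/n)|$.

The water-filling covariance under the constraint $\operatorname{tr}\Sigma\le n$ is circulant and has unit diagonal. It is therefore a maximizer in the definition of $\Psi(A^\circ)$. If its water level is $\nu_n$, then $\kappa(A^\circ)=n/\nu_n$. Convergence of Riemann sums gives $\nu_n\to\nu$ and $\Psi(A^\circ)/n\to G(p)$. By Theorem 1, it remains to prove that
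$$\limsup_{n\to\infty}\frac{\Gamma(A^\circ)}n\le\frac{C\log L}L.\tag{23}$$

*Model (ii).* Take $Z$ constant and let $B$ be the matrix (8). For fixed $L$ and $u$, the formula for $T$ shows that $B_{j,j-u}\to p(u)$ as $\min\{j,n-j\}\to\infty$. The same holds for $A^\circ$. By Scheffé's lemma, $\sum_j\|B_j-A_j^\circ\|_1^2=o(n)$. Lemma 4 and (4) bound the other terms of (5).

*Model (i).* Shifting the delays by an integer changes neither $\sigma$ nor $|\hat p|$, so assume $|\mathbb E\delta_1|\le1/2$. Let $Z=(t_1\le\dots\le t_n)$ be the sorted arrival slots. Put
$$\varrho(t)=\sum_{i\in[n]}p(t-i),\qquad B_{ji}=\frac{p(t_j-i)}{\varrho(t_j)}.$$
Here $\varrho(t)\le1$ is the expected number of arrivals in slot $t$. Also,
$$\sum_{t\in[n]}(1-\varrho(t))=\sum_{t\notin[n]}\varrho(t)\le\mathbb E|\delta_1|.\tag{24}$$

If $m_t$ is the multiplicity of $t$ in $Z$, the pair $(\sigma,Z)$ has probability $\prod_jp(t_j-\sigma(j))/\prod_tm_t!$. Thus $\mu_Z$ is $B^\otimes$ conditioned on being a permutation. Hence $D(\mu_Z\|B^\otimes)=-\log\operatorname{per}B$, where $\operatorname{per}$ denotes the permanent.

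Let $Z'$ be a sorted i.i.d. sample of size $n$ from $\varrho/n$. The likelihood ratio of $Z$ to $Z'$ is $(n^n/n!)\operatorname{per}B$. Consequently,
$$\mathbb E\,\Delta(\mu_Z,B)=-D(P_Z\|P_{Z'})\le0.$$

Next, by (24),
$$\mathbb E\,\beta(B)=\sum_t\max_{i\in[n]}p(t-i)\le\frac{nb}L+\mathbb E|\delta_1|.$$
Concavity and (4) give $\mathbb E[H_n(\beta(B))+\beta(B)]\le Cn\log L/L+o(n)$.

It remains to bound the last term of (5). Unimodality gives $\sum_u|p(u+1)-p(u)|\le2b/L$. Therefore
$$\|B_j-A^\circ_j\|_1\le2(1-\varrho(t_j))+2(1-\varrho(j))+\min\Big\{2,\frac{2b|t_j-j|}L\Big\}.$$
By (24), the first two terms contribute $o(n)$ to $\mathbb E\sum_j\|B_j-A_j^\circ\|_1^2$.

Let $N(t)$ count the arrivals up to slot $t$. It is a sum of independent indicators, and its variance is at most $\mathbb E|\delta_1|\le CL$. Moreover, $\mathbb EN(t)-t\to-\mathbb E\delta_1$ as $\min\{t,n-t\}\to\infty$. Since $t_j\le t$ exactly when $N(t)\ge j$, Chebyshev's inequality gives
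$$\mathbb P\big[|t_j-j|\ge s\big]\le\frac{CL}{(s-1)^2}\qquad(2\le s\le\lceil L\rceil)$$
for all but $o(n)$ indices $j$. For these indices, summing over $s$ gives $\mathbb E\min\{|t_j-j|,L\}^2\le CL\log L$. This proves (23). ∎

*Proof of Corollary 2.* The laws in (b) and (c) are log-concave, and they satisfy (i) with $b$ independent of $L$. Write $\xi=L|\omega|$ for $|\omega|\le\pi$.

(a) By Poisson summation, $\hat p(\omega)$ is an average of the numbers $\hat f(L(\omega+2\pi m))$ with weights $\sin^2(\omega/2)/(\omega/2+\pi m)^2$. The largest of these numbers has $m=0$, and its weight is at least $4/\pi^2$. Hence $|\hat p|^2\asymp(1+\xi)^2e^{-2\pi\xi}$, and (9) gives $\nu\asymp L/\log L$.

Define $\xi_0$ by $2\pi\xi_0=\log L+\log\log L$. Then
$$G(p)=\frac1{2\pi L}\int_0^{\pi L}\Big(2\pi(\xi_0-\xi)+2\log\frac{1+\xi}{1+\xi_0}+O(1)\Big)_+d\xi=\frac{\xi_0^2+O(\xi_0)}{2L}.$$
Theorem 3 gives the claim.

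(b) Poisson summation gives $|\hat p|^2\asymp e^{-\xi^2}$. Hence $\nu\asymp L/\sqrt{\log L}$ and
$$G(p)=\frac{(\log\nu+O(1))^{3/2}}{3\pi L}.$$
Theorem 3 again gives the claim.

(c) Here
$$|\hat p|^2=\big(1+4L(L-1)\sin^2(\omega/2)\big)^{-h}\asymp(1+\xi)^{-2h}.$$
So $\nu\asymp L^{2h/(2h+1)}$ and $G(p)=O(1/\nu)$. Theorem 3 gives the upper bound.

For the lower bound, put $\nu'=tL^{2h/(2h+1)}$ with $t$ constant. Let $\Sigma$ be $\nu'$ times the projection onto the Fourier modes with $|\omega|\le1/\nu'$. It is feasible for large $n$. For large $L$, the $(1+o(1))n/(\pi\nu')$ nonzero eigenvalues of $A^\circ\Sigma A^{\circ\top}$ are at least $c\,t^{2h+1}$. Choose $t$ so that this exceeds $e/a_0$. Proposition 2 and (23) then give
$$R_\epsilon\ge\frac d{2\pi\nu'}-\frac{C\log L}L,$$
which has the stated order. ∎
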